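# Running Out of Time: Throughput vs. Latency Racing in Transaction Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a sequencer can keep speed from deciding races when it sees only timestamps and bids and must finalize every transaction within time $g$. We assume Poisson traffic of rate $r$ with i.i.d. bids from a continuous distribution. The *error* of a policy is the fraction of pairs arriving within time $\Delta$ of each other in which the lower bid goes first. TimeBoost and batch auctions have error $\Omega(\Delta/g)$.

For large $g/\Delta$, the optimal error has a threshold where the load $\rho=r\Delta^2/(2g)$ equals $1$. For fixed $\rho<1$ it is exponentially small in $g/\Delta$, and we find the exact exponent. For $\rho\ge1$ it is $\Theta\big((\Delta/g)^2\min\{1,\rho-1+\sqrt{\Delta/g}\}\big)$. Under independence of irrelevant transactions, the optimum is $(2/3+o(1))(\Delta/g)^2$ at every load. The exponent is attained by a rule that releases transactions early. On every input, adding this rule to TimeBoost delays no transaction further and misorders no additional pair within $\Delta$.

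**Keywords:** Transaction ordering; Latency competition; Batch auctions; Phase transitions.

## 1 Introduction

When an arbitrage opportunity appears, the competing transactions reach the sequencer within a short time of each other. If such transactions are always ordered by bid, then a slightly faster connection is worthless. But the sequencer must also finalize transactions quickly, and every time it does so it risks cutting a race in two.

Mamageishvili, Kelkar, Schlegel and Felten [1] proposed TimeBoost to balance these goals. They ask for a policy that is *data-independent* (it sees only timestamps and bids), finalizes within time $g$, and satisfies *independence of irrelevant transactions* (IIT). We ask how far the advantage of speed can be reduced under the first two requirements, and what the third one costs.

**Why consider throughput?** An isolated race is easy to handle: wait until all competitors have had time to arrive, then sort by bid. However, a data-independent sequencer cannot tell which transactions compete. While it waits on behalf of one transaction, an unrelated higher bid may arrive. That bid must go first, so the sequencer now has to wait on its behalf too. The arrival rate determines how long this continues. It has no effect on how an IIT policy orders a race, but it governs what general policies can do.

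### 1.1 Existing Ordering Policies

Let $\Delta$ bound the latency differences among competitors.

**Batches and time boosts.** Batch auctions [3] give speed an advantage near batch boundaries. TimeBoost sorts by the score $\pi(b)-t$, where a bid $b$ buys a boost $\pi(b)\le g$. (We use the name for the policy of [1], not for the express-lane auction later deployed under it.) The closest work to ours is by Schlegel [2], who compares batches with a linearized TimeBoost in equilibrium. In both designs, he finds that the higher valuation loses with probability proportional to the latency gap. Neither [1] nor [2] gives a lower bound over all policies.

**Random delays and buffers.** Zhang et al. [4] add independent bounded noise to timestamps. They show that the optimal remaining bias is of the order of the latency window divided by the noise range. Libra [5] holds competing orders in buffers triggered by the first arrival, but it reads the orders to decide which of them compete.

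**Fair ordering.** Protocols that aggregate the receive orders of many nodes can be forced to wait by long chains of ordering constraints [6, 7], and inserted transactions can create such constraints [8]. We meet a similar obstacle with a single honest sequencer, where the constraints come from bids.

### 1.2 Our contributions

**A threshold in the load.** Suppose that transactions arrive as a Poisson process of rate $r$, with i.i.d. bids from a continuous distribution. The error of a policy is the fraction of pairs arriving within $\Delta$ in which the lower bid is ordered first. Put
$$k=\frac g\Delta,\qquad \rho=\frac{r\Delta^2}{2g},\qquad \psi(\theta)=\frac{e^\theta-1}{\theta}-1,\qquad I(\rho)=\sup_{\theta>0}\{\theta-2\rho\,\psi(\theta)\}.$$
Since $\psi$ is convex with $\psi'(0)=1/2$, we have $I(\rho)>0$ exactly when $\rho<1$.

**Theorem 1.** *In this traffic model, let $\mathrm{err}^*(\rho,k)$ be the infimum of the error over all data-independent policies with finalization time $g$, including randomized ones.*

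1. *For fixed $0<\rho<1$ and $k\to\infty$, we have $\mathrm{err}^*(\rho,k)=e^{-(I(\rho)+o(1))k}$.*
2. *There are absolute constants $c,C,k_0>0$ such that, for all $\rho\ge1$ and $k\ge k_0$,*
$$c\,\frac{\min\{1,\rho-1+k^{-1/2}\}}{k^2}\ \le\ \mathrm{err}^*(\rho,k)\ \le\ C\,\frac{\min\{1,\rho-1+k^{-1/2}\}}{k^2}.$$
3. *Among IIT policies and their random mixtures, the optimal error does not depend on $\rho$ and equals $(2/3+o(1))/k^2$ as $k\to\infty$.*

Batch auctions, and TimeBoost with any boost function, have error $\Omega(1/k)$. They can therefore be improved exponentially at any fixed load below $1$, to order $k^{-5/2}$ at load $1$, and only to order $k^{-2}$ at any fixed load above $1$.

**Policies that attain the bounds.** Below the threshold we use EarlyRelease, which needs no knowledge of the traffic. If all available latencies lie within $\Delta$ of each other, it supports an approximate equilibrium with no latency investment, for any number of players. It gives up IIT. However, with high probability, an attacker who wants to flip a race with dummy transactions needs $\Omega(k)$ of them, each bidding more than the rightful winner. At and above the threshold we use batches chosen by minimum cuts.

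**Techniques.** The directed graph that we study is used to bound the range of dependence in random sequential packing [9]. The lower bound in part 2 uses a bounded-jump version of Hammersley's particle process [10], whose product stationary law is of a known type [11]. The upper bound rests on the gain from switching between coalescing random walks, a phenomenon studied by Vető and Virág [12]. We prove what we need about these objects directly.

## 2 Ordering Policies under Load

### 2.1 Preliminaries

We measure time in units of $\Delta$. The deadline is then $k$, and the arrival rate is $\lambda=r\Delta=2\rho k$. A transaction is a pair $x=(t_x,b_x)$ of an arrival time and a bid. A policy observes arrivals online and *releases* each transaction, by appending it to the output, no later than $t_x+k$. It may be randomized, and it may know $\lambda$ and the continuous bid distribution function $F$.

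**Definition 2 (Links and chains).** There is a *link* $x\to y$ if $|t_x-t_y|\le1$ and $b_x<b_y$. The link is *inverted* if $x$ is output before $y$. A *chain* is a path $x_0\to\dots\to x_\ell$ with $\ell\ge0$. Its *span* is $t_{x_\ell}-t_{x_0}$, and we say that $x_\ell$ is *reachable* from $x_0$.

The *level* of $x$ is $\lambda F(b_x)$. In time and level coordinates, the traffic is a Poisson process of intensity one on $[0,\infty)\times[0,\lambda]$, which we call the *stream*.

**Definition 3 (Error).** Let $N_H$ count the inverted links whose earlier endpoint arrives in $[0,H]$. The error of a policy is
$$\mathrm{err}=\limsup_{H\to\infty}\frac{E[N_H]}{\lambda^2H}.$$

The denominator is the expected number of all links with earlier endpoint in $[0,H]$. The error also has a meaning for a single race. Add two transactions to the stream, the first at a uniform time in $[0,H]$ and the second after a uniform gap in $[0,1]$, with independent bids from $F$. By the Mecke equation [13], the ratio above is the probability that the lower bid wins.

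**Lemma 4.** *(a) Every chain of span greater than $k$ contains an inverted link. (b) $\mathrm{err}^*(\rho,k)$ is nondecreasing in $\rho$.*

*Proof.* (a) If no link is inverted, then $x_\ell$ precedes $x_0$. But $x_0$ is released before $x_\ell$ arrives.

(b) A policy for rate $\lambda'>\lambda$ can be run at rate $\lambda$ by simulating extra traffic of rate $\lambda'-\lambda$. Given the combined traffic and the policy's output, each link joins two real transactions with probability $(\lambda/\lambda')^2$. The error is therefore unchanged. ∎

### 2.2 The Greedy Walk

We analyze the stream in order of increasing level. The *greedy walk* has a position $P\ge0$ on the time axis. As the level rises, the walk moves to every point that appears in $(P,P+1]$. The points it visits form a chain.

Suppose that $P$ is any position determined by the points at lower levels, and possibly by independent coins. The stream is translation invariant and independent across levels. So points appear in $(P,P+1]$ at rate one per unit of level, and their offsets from $P$ are independent and uniform on $(0,1]$. Over a height $\ell$, the sum of these offsets is a compound Poisson variable $X_\ell$ with
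$$E[X_\ell]=\ell/2,\qquad \mathrm{Var}(X_\ell)=\ell/3,\qquad E[e^{\theta X_\ell}]=e^{\ell\psi(\theta)}.\tag{1}$$
In particular, the displacement of the greedy walk has the law of $X_\ell$. Over the full height $\lambda$ its mean is $\rho k$, which is the source of the threshold.

We will sometimes divide the levels into *layers* of height one. We then write $\Phi_i(p)$ for the position at which the walk leaves layer $i$ if it enters at $p$.

## 3 Description of the Policies

### 3.1 EarlyRelease

Fix a nondecreasing boost function $\pi$ with values in $[0,k]$. TimeBoost releases $x$ at time $t_x+k-\pi(b_x)$. Define
$$R(x)=1+\sup\{t_y: y\text{ is reachable from }x\}.$$
EarlyRelease releases $x$ at time
$$T(x)=\min\{R(x),\ t_x+k-\pi(b_x)\},$$
and orders simultaneous releases by decreasing bid. The choice $\pi\equiv0$ is allowed, and it is the one used for Theorem 1.

The rule can be run online. Let $m$ be the latest arrival time reachable from $x$ using only the transactions received by time $s$. If $m>s-1$, then $R(x)>s$. If $m\le s-1$, then no future arrival can extend a chain from $x$, so $R(x)=m+1\le s$.

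**Proposition 5.** *The following hold on every input.*

1. *EarlyRelease releases each transaction no later than TimeBoost with the same $\pi$. Every link that it inverts is also inverted by TimeBoost.*
2. *If it inverts $x\to y$, then $R(y)>t_y+k-1-\pi(b_y)$.*
3. *With the deadline removed, so that $T=R$, it inverts no link. Any deterministic online policy that inverts no link on any input releases each $x$ no earlier than $R(x)$.*

*Proof.* The claim about release times in part 1 is immediate. For a link $x\to y$ we have $R(y)\le R(x)$, so the rule $T=R$ inverts no link. If EarlyRelease inverts the link, then $T(x)<T(y)\le R(y)\le R(x)$. Hence
$$t_x+k-\pi(b_x)=T(x)<T(y)=\min\{R(y),\ t_y+k-\pi(b_y)\}.$$
So $x$ has the higher TimeBoost score. Part 2 follows from the same inequality, since $t_x\ge t_y-1$ and $\pi(b_x)\le\pi(b_y)$.

Finally, a policy without inversions must release every $y$ reachable from $x$ no later than $x$. Suppose it released $y$ before $t_y+1$. It would do the same if an additional higher bid arrived at $t_y+1$, and it would then invert a link. ∎

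### 3.2 MinCut

Under heavy load, some links have to be inverted, and the policy should choose them carefully. Fix a period $0<L<k-1$ and put $w=k-1-L$. At each time $s\in\{L,2L,\dots\}$, MinCut selects a set $A$ of transactions with
$$\{x:t_x\le s-1-w\}\subseteq A\subseteq\{x:t_x\le s-1\}$$
that minimizes the number of links leaving $A$. It releases the members of $A$ that are still pending, in decreasing order of bid.

All links leaving such a set are known at time $s$, so this is an ordinary minimum cut computation. Each transaction is released within time $1+w+L=k$.

If $x\to y$ is inverted, then $x$ is released in an earlier round than $y$, and the link leaves that round's set $A$. Let $K_\lambda(w)$ be the minimum number of links leaving a set that contains all points with $t\le0$ and none with $t>w$, for a stream extended to negative times. Then
$$\mathrm{err}(\text{MinCut})\le\frac{E[K_\lambda(w)]}{L\lambda^2}.\tag{2}$$

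**Analysis organization.** Sections 4, 5 and 6 prove the three parts of Theorem 1 in turn. Section 7 treats dummy transactions.

## 4 Analysis below the Threshold

We first compute how long a transaction must wait if no link is ever to be inverted.

**Proposition 6.** *If a fixed transaction $x$ is added to the stream, then $R(x)-t_x$ has the law of $1+X_{\lambda(1-F(b_x))}$. In the original units, its mean is $\Delta+(1-F(b_x))\,r\Delta^2/2$.*

For the rest of this section, fix $0<\rho<1$ and let $\theta>0$ attain $I(\rho)$. A *race* is a finite set of added transactions, chosen independently of the stream, whose arrival times differ by at most one.

**Proposition 7.** *Suppose that $\pi(b)\le kF(b)$ for all $b$. If a race has a unique highest bid $b$, then EarlyRelease puts it first among the race, except with probability at most*
$$\exp\big(2\theta-I(\rho)(k-\pi(b))\big).$$

**Proposition 8.** *Every policy has error at least*
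$$\frac{\Pr[X_\lambda>k+1]}{\lambda^2(k+2)}=e^{-(I(\rho)+o(1))k}.$$

The proofs are in Section 4.2. Proposition 7 with $\pi\equiv0$ and Proposition 8 give part 1 of Theorem 1.

### 4.1 Latency Investment

Consider the all-pay game of [1] with a bounded range of latencies. There are $n\ge2$ players with independent uniform values in $[0,1]$, and they do not observe the stream. Each sends one transaction and pays its bid. Each also chooses a latency from a common interval of length $\Delta$, either before or after learning its value. The largest latency is free, and the others have nonnegative cost.

**Corollary 9.** *Under the assumptions of Proposition 7, let $\varepsilon=\exp(2\theta-I(\rho)(k-\pi(1)))$. Suppose every player takes the free latency and bids $\frac{n-1}{n}v^n$ at value $v$. Then no player can gain more than $2\varepsilon$ in expectation by deviating, and the highest value wins with probability at least $1-\varepsilon$.*

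*Proof.* These bids form the symmetric equilibrium of the all-pay auction, where latency plays no role. Bids above one give a negative payoff. Under any other unilateral deviation, and without a deviation, ties have probability zero. By Proposition 7, the winner then agrees with the all-pay winner except with probability $\varepsilon$. Each expected payoff therefore differs from its all-pay counterpart by at most $\varepsilon$. ∎

**Example 10.** Take $g=500$ ms and $\Delta=20$ ms, so that the threshold is $2500$ transactions per second. At $500$ transactions per second we have $k=25$ and $\lambda=10$. By Propositions 5 and 6, EarlyRelease with $\pi\equiv0$ has mean delay at most $70$ ms and error at most
$$\Pr[X_{10}>23]\le e^{10\psi(2)-46}<10^{-10}.$$
With the same deadline, batch auctions have error $1\%$ and TimeBoost has error at least $0.5\%$ (Proposition 14).

### 4.2 Proofs

*Proof of Proposition 6.* Sweep the levels upward from that of $x$, and let $P$ be the latest arrival time found so far to be reachable from $x$. A new point with time at most $P$ does not change $P$. A new point in $(P,P+1]$ is reachable through the point that attains $P$. A new point beyond $P+1$ is not reachable. Thus $P$ is the greedy walk, run for height $\lambda(1-F(b_x))$. ∎

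*Proof of Proposition 7.* Let $y$ be the highest bidder's transaction, and put $k'=k-\pi(b)$. The other members of the race bid less, so they do not affect $R(y)$. By Propositions 5 and 6, $y$ loses with probability at most $\Pr[X_\ell>k'-2]$, where $\ell=2\rho k(1-F(b))\le2\rho k'$. By (1) and Markov's inequality, this is at most
$$\exp\big(2\rho k'\psi(\theta)-\theta(k'-2)\big)=\exp\big(2\theta-I(\rho)k'\big).\qquad∎$$

*Proof of Proposition 8.* Start the greedy walk at time $s$ and level $0$. With probability $\Pr[X_\lambda>k+1]$ it passes $s+k+1$. Stop it when it first does so. Its first point lies in $(s,s+1]$, so its points form a chain of span greater than $k$ inside $(s,s+k+2]$. By Lemma 4(a), this window contains an inverted link. Summing over disjoint windows gives the bound.

The variable $X_{2\rho k}$ is a process with i.i.d. increments in $k$, and its cumulant function per unit of $k$ is $2\rho\psi$. Cramér's theorem therefore gives $\Pr[X_{2\rho k}>k+1]=e^{-(I(\rho)+o(1))k}$. ∎

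## 5 Analysis at and above the Threshold

In this section $\rho\ge1$, the deadline $k$ exceeds a large absolute constant, and
$$a=(\rho-1)k+\sqrt k .$$
Part 2 of Theorem 1 says that the optimal error has order $\min\{1,a/k\}/k^2$.

One chain per window is no longer enough for the lower bound. We need many disjoint chains, each nearly as long as a greedy one.

**Proposition 11.** *If $1\le\rho\le2$, then every policy has error at least $3a/(800\lambda^3)$.*

For the upper bound, we estimate the cost of a cut that is narrower than the greedy walk requires.

**Proposition 12.**

1. *For all $\lambda,w>0$, we have $E[K_\lambda(w)]\le\lambda^2/(6w)$.*
2. *There are absolute constants $C_0$ and $0<\varepsilon_0<1/4$ such that, for all large $\lambda$ and $0\le m\le\varepsilon_0\lambda$,*
$$E[K_\lambda(\lambda/2-m)]\le C_0(1+m^2/\lambda).$$

Both propositions are proved in Section 5.1.

*Proof of Theorem 1, part 2.* For $\rho\le2$ we have $\lambda\le4k$, so Proposition 11 gives the lower bound. For $\rho>2$, Lemma 4(b) reduces it to the case $\rho=2$.

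For the upper bound, first take $L=w=(k-1)/2$. By (2) and part 1 of Proposition 12, MinCut has error at most $2/(3(k-1)^2)$. This suffices when $a>\varepsilon_0k$.

If $a\le\varepsilon_0k$, take $L=a$. Then $w=\lambda/2-m$, where $m=(\rho-1)k+1+a\le2a\le\varepsilon_0\lambda$. Using $\lambda\ge2k$ and $a^2\ge k$, we obtain
$$\mathrm{err}(\text{MinCut})\le\frac{C_0(1+2a^2/k)}{4ak^2}\le\frac{3C_0\,a}{4k^3}.\qquad∎$$

### 5.1 Proofs

*Proof of Proposition 11.* Put $\mu=3a/(20\lambda)$ and $M=\lfloor\mu H/2\rfloor$. At level zero, place particles $P_0\ge P_1\ge\dots\ge P_M=0$ on the time axis. Choose the gaps $\eta_i=P_{i-1}-P_i$ to be independent exponential variables of rate $\mu$, independent of the stream. As the level rises, the particles move as follows.

- Particle $i\ge1$ moves to every point that appears in $(P_i,\ \min\{P_i+1,P_{i-1}\}]$.
- When a point appears at $P_0+u$ with $0<u\le1$, particle $0$ moves to it with probability $e^{-\mu u}$.

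The points visited by each particle form a chain. No point is visited by two particles, because their intervals are disjoint.

**The gaps are stationary.** The gap vector is a Markov jump process with bounded rates, and its initial density is $f(\eta)=\mu^Me^{-\mu\sum_i\eta_i}$. Its total jump rate at $\eta$ is
$$\int_0^1e^{-\mu u}\,du+\sum_{i=1}^M\min\{1,\eta_i\}.\tag{3}$$
We compute the probability flow into $\eta$, divided by $f(\eta)$.

- A jump of size $u$ by particle $0$ comes from a state with first gap $\eta_1-u$. The density ratio $e^{\mu u}$ cancels the acceptance probability, so the contribution is $\min\{1,\eta_1\}$.
- A jump by particle $1\le i<M$ comes from gaps $(\eta_i+u,\eta_{i+1}-u)$. The density ratio is one, so the contribution is $\min\{1,\eta_{i+1}\}$.
- A jump by particle $M$ comes from last gap $\eta_M+u$. The contribution is $\int_0^1e^{-\mu u}du$.

These terms add up to (3), so $f$ is stationary.

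**Many chains are long.** Let $D_i$ be the total displacement of particle $i\ge1$. By stationarity,
$$E[D_i]=\lambda\int_0^1u\Pr[\eta_i\ge u]\,du=\lambda\int_0^1ue^{-\mu u}du\ge\frac\lambda2-\frac{\lambda\mu}3=\frac\lambda2-\frac a{20}.$$
Let $Y_i$ be the sum of the offsets of all points that appear in $(P_i,P_i+1]$, whether or not the particle moves to them. Then $Y_i\ge D_i$, and $Y_i$ has the law of $X_\lambda$ by Section 2.2. Markov's inequality gives $\Pr[Y_i-D_i>a]\le1/20$.

Next, $k+1+a=\lambda/2+\sqrt k+1$. This exceeds the mean of $Y_i$ by at most $\sqrt{3/2}+o(1)$ standard deviations. The normal tail at $\sqrt{3/2}$ is greater than $0.11$, so the central limit theorem gives $\Pr[Y_i>k+1+a]\ge1/10$ for large $k$. Therefore
$$\Pr[D_i>k+1]\ge1/20.$$

**Counting inversions.** As in the proof of Proposition 8, each particle with $D_i>k+1$ yields an inverted link within time $k+2$ of its starting position. These links are distinct. By the law of large numbers, all starting positions are at most $H-k-2$ with probability tending to one as $H\to\infty$. Hence $E[N_H]\ge M(1/20-o(1))$, and the error is at least $\mu/(40\lambda^2)=3a/(800\lambda^3)$. ∎

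*Proof of Proposition 12, part 1.* Writing $h$ for the level, use the slanted set $A=\{(t,h):t\le wh/\lambda\}$. A link from $(t,h)$ to $(t+d,h+\beta)$ leaves $A$ only if
$$w(h+\beta)/\lambda-d<t\le wh/\lambda .$$
The expected number of such links is at most
$$\int_0^\lambda\!\int_0^1\!\int_0^\infty\Big(d-\frac{w\beta}\lambda\Big)_+d\beta\,dd\,dh=\frac{\lambda^2}{6w}.\qquad∎$$

For part 2 we build a cut layer by layer. We will show that cutting one link in a block of $n$ layers saves width of order $\sqrt n$.

Call $p\ge0$ *attainable after layer $i$ at cost $j$* if some set $A$ of points in the first $i$ layers has the following properties. It contains all their points with $t\le0$ and none with $t>p$, and at most $j$ links lead from $A$ to other points of these layers. Initially, $0$ is attainable at cost $0$. From a position $p$ attainable after layer $i-1$, there are two moves.

**The free move.** Run the greedy walk through layer $i$ from $p$. Add a point of the layer to $A$ if its time is at most the walk's position just after that point's level. Every omitted point is more than one unit later than all members of $A$ below it, so no new link leaves $A$. Thus $\Phi_i(p)$ is attainable at no extra cost.

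**The paid move.** Call $p$ *lucky* in layer $i$ if the layer has exactly two points in $(p,p+3]$, namely a lower point $x$ with $t_x\in(p+\frac12,p+1]$ and a higher point $y$ with $t_y\in(p+\frac54,p+\frac32]$. This has probability $q=e^{-3}/16$, and it implies $\Phi_i(p)=t_y$.

In this case we may instead add exactly those points of the layer with time at most $t_x$. The only new link leaving $A$ is $x\to y$. Put $\Psi_i(p)=t_x$ if $p$ is lucky, and $\Psi_i(p)=\Phi_i(p)$ otherwise. Then $\Psi_i(p)$ is attainable at extra cost at most one. Moreover $p\le\Psi_i(p)\le\Phi_i(p)$, and $\Phi_i(p)-\Psi_i(p)>1/4$ when $p$ is lucky.

Now take a block of $n$ layers, numbered $1,\dots,n$ and entered at an attainable position $p$. Define
$$U_0=V_0=p,\qquad U_i=\Phi_i(U_{i-1}),\qquad V_i=\min\{\Phi_i(V_{i-1}),\Psi_i(U_{i-1})\}.$$
By induction, $U_i$ is attainable at no extra cost, and $V_i$ at extra cost at most one. Let $Z_i=U_i-V_i\ge0$ and $\kappa=q/64$. Let $\sigma$ be the first $i$ with $Z_i\ge\sqrt{\kappa n/8}$, with $\sigma=\infty$ if there is none.

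**Lemma 13.** *There is an absolute constant $n_0$ such that $\Pr[\sigma\le n]\ge1/2$ for all $n\ge n_0$.*

*Proof.* Condition on the layers before $i$. We have $Z_i\ge\Phi_i(U_{i-1})-\Phi_i(V_{i-1})$, and both walks advance by $1/2$ in expectation. So $Z_i-Z_{i-1}$ has nonnegative conditional mean. We claim that it is also at least $1/8$ with conditional probability at least $q$.

- If $Z_{i-1}\le1/8$, this happens whenever $U_{i-1}$ is lucky.
- If $Z_{i-1}>1/8$, the intervals $(V_{i-1},V_{i-1}+1]$ and $(U_{i-1}+\frac78,U_{i-1}+1]$ are disjoint. With probability $e^{-1}(1-e^{-1/8})>q$, layer $i$ has no point in the first and some point in the second. Then $V$ stays in place and $U$ advances by more than $7/8$.

Since $Z_{i-1}\ge0$, it follows that $Z_i^2-\kappa i$ is a submartingale.

The sequence $V_i$ is nondecreasing, so $Z_i-Z_{i-1}\le\xi_i:=U_i-U_{i-1}$. Each $\xi_i$ has the law of $X_1$, and hence $E[\max_{i\le n}\xi_i^2]\le(nE[X_1^4])^{1/2}$. Optional stopping now gives
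$$\kappa n\Pr[\sigma>n]\le E[Z_{\sigma\wedge n}^2]\le2\cdot\frac{\kappa n}8+2E\big[\max_{i\le n}\xi_i^2\big]=\frac{\kappa n}4+O(\sqrt n).\qquad∎$$

*Proof of Proposition 12, part 2.* Adding points cannot decrease a minimum cut. So we may round $\lambda$ up to an integer while keeping the width fixed, which increases $m$ by at most $1/2$. Write $K=K_\lambda(\lambda/2-m)$, $\gamma=\sqrt\kappa/32$ and $J=\lfloor\lambda/n_0\rfloor$, taking $n_0$ to be an integer.

Fix an integer $1\le j\le J$. Divide the layers into $j$ blocks of $n=\lfloor\lambda/j\rfloor$ layers, followed by the leftover layers. In each block, follow $U$. If $\sigma\le n$, switch to $V_\sigma$ after layer $\sigma$, continue with free moves, and call the block *successful*. Use free moves in the leftover layers.

This defines positions $Q_0=0,Q_1,\dots,Q_\lambda$, where $Q_i$ is determined by the first $i$ layers. The final position is attainable at cost at most $j$, and
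$$Q_\lambda=\sum_{i=1}^\lambda\big(\Phi_i(Q_{i-1})-Q_{i-1}\big)-\sum_{\text{successful blocks}}Z_\sigma .$$

The first sum has the law of $X_\lambda$. For $0<\theta\le1$ we have $\psi(\theta)\le\theta/2+\theta^2/4$. Taking $\theta=2\gamma\sqrt{j/\lambda}$ in (1) shows that this sum exceeds $\lambda/2+\gamma\sqrt{j\lambda}$ with probability at most $e^{-\gamma^2j}$.

By translation invariance and Lemma 13, the blocks succeed independently, each with probability at least $1/2$. By Hoeffding's inequality, at least $j/4$ of them succeed except with probability $e^{-j/8}$. Since $n\ge\lambda/(2j)$, the second sum is then at least
$$\frac j4\sqrt{\frac{\kappa\lambda}{16j}}=2\gamma\sqrt{j\lambda}.$$

Outside these two exceptional events, $Q_\lambda\le\lambda/2-\gamma\sqrt{j\lambda}$. Consequently
$$\Pr[K>j]\le2e^{-\gamma^2j}\qquad\text{whenever}\quad\max\{1,m^2/(\gamma^2\lambda)\}\le j\le J.\tag{4}$$
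Choose $\varepsilon_0$ small enough that $j=J$ lies in this range. Summing (4) gives $E[\min\{K,J\}]\le m^2/(\gamma^2\lambda)+O(1)$.

Finally, the set $\{t\le0\}$ shows that $K$ is at most the product of the numbers of points in $(-1,0]$ and $(0,1]$. So $E[K^2]\le(\lambda^2+\lambda)^2$. By Cauchy–Schwarz and (4),
$$E[K\mathbf 1_{K>J}]\le(\lambda^2+\lambda)\sqrt{2e^{-\gamma^2J}}=o(1).\qquad∎$$

## 6 Comparison with Score-Based Policies

Under IIT, the order of two transactions is a function of those two transactions alone. Such policies are essentially the score-based ones [1]. For them, and for their random mixtures, $E[N_H]/\lambda^2$ is the integral of the inversion probability over the times and bid quantiles of a link. It does not depend on $\lambda$.

**Proposition 14.** *For $k\ge1$, the batch auction with period $k$ has error $1/(4k)$. TimeBoost with any boost function taking values in $[0,k]$ has error at least $1/(4\lceil2k\rceil)$.*

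*Proof.* Use the two-transaction race from Section 2.1. A batch boundary separates the pair with probability $1/(2k)$, and the later bid is higher with probability $1/2$.

For TimeBoost, divide $[0,k]$ into $\lceil2k\rceil$ intervals of length at most $1/2$. The two boosts are i.i.d., so they fall in the same interval with probability at least $1/\lceil2k\rceil$. Given this, with probability $1/4$ the later bid is higher and the gap exceeds $1/2$. The link is then inverted. ∎

Neither policy is optimal even within IIT. It is better to use batches whose closing time depends on the bid.

*Proof of Theorem 1, part 3.* For the upper bound, release $x$ at time
$$\frac k2\Big\lceil\frac{2t_x}k+1-F(b_x)\Big\rceil\in[t_x,\ t_x+k),$$
ordering simultaneous releases by decreasing bid. This policy satisfies IIT. The set released by each round is a translate of the slanted set in the proof of Proposition 12, with $w=k/2$. Rounds are $k/2$ apart, so the argument for (2) bounds the error by $1/(6(k/2)^2)=2/(3k^2)$.

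For the lower bound, fix $\delta>0$ and put $w=(1+\delta)k/2$. We construct a random chain $(t_i,u_i)_{i\ge0}$, where $u$ denotes the bid quantile $F(b)$. Its steps $(d,\beta)$ are i.i.d. with constant density $2w$ on the triangle $0<w\beta<d<1$. Thus $E[d]=2/3$ and $E[\beta]=1/(3w)$. Independently, choose $t_0$ uniformly in $[0,H]$, and choose $u_0\in[0,1/w]$ with density $3w\Pr[\beta>u]$.

The $u_i$ then form a stationary renewal process of intensity $3w$. Given $u_0$ and the steps, each $t_i$ has density at most $1/H$. Each step is independent of the point it leaves. Hence the links of the chain have intensity at most $6w^2/H$ in the coordinates $(t,u,d,\beta)$.

We have $E[d]/E[\beta]=(1+\delta)k$. By the law of large numbers, the span exceeds $k$ before the quantile reaches one, with probability $1-o(1)$ as $k\to\infty$. By Lemma 4(a), the chain then has an inverted link with earlier endpoint in $[0,H+k]$. By IIT, a pair has the same inversion probability in the chain as in the stream. Therefore
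$$1-o(1)\le\frac{6w^2}H\cdot\frac{E[N_{H+k}]}{\lambda^2}.$$
Letting $H\to\infty$ gives $\mathrm{err}\ge(2/3-o(1))/((1+\delta)k)^2$. Since $\delta$ was arbitrary, the bound follows. ∎

## 7 Discussion on Dummy Transactions

One reason given in [1] for IIT is that an attacker should be unable to flip a race by inserting unrelated transactions. Proposition 5 gives EarlyRelease a first guarantee: no insertion can invert a link that TimeBoost with the same $\pi$ orders correctly. Below the threshold there is a second guarantee, which holds even if the attacker knows the entire stream in advance.

**Proposition 15.** *For each $0<\rho<1$ there are $\alpha,c>0$ such that the following holds for large $k$, under EarlyRelease with $\pi\equiv0$. Add a fixed transaction $y$ to the stream. With probability at least $1-e^{-ck}$, no finite set of further transactions, of which at most $\alpha k$ bid more than $b_y$, causes a link into $y$ to be inverted.*

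*Proof.* By Proposition 5, it suffices to show that nothing later than $t_y+k-2$ is reachable from $y$. Only bids above $b_y$ matter. Cover the levels from that of $y$ upward by $\Lambda=\lceil\lambda\rceil$ layers, extending the Poisson process upward if necessary. Put $m=\lfloor\alpha k\rfloor$, and fix the numbers $m_1,\dots,m_\Lambda$ of inserted higher bids in these layers, with $\sum_im_i\le m$.

Let $Q_0=t_y$. If $m_i=0$, let $Q_i=\Phi_i(Q_{i-1})$. Otherwise, consider the intervals $(Q_{i-1}+j-1,\ Q_{i-1}+j]$ for $j\ge1$. Let $Q_i$ be the right endpoint of the $(m_i+1)$-st of them that contains no Poisson point of layer $i$.

Wherever the insertions are placed, every reachable point in the first $i$ layers has time at most $Q_i$. This follows by induction. If $m_i=0$, the greedy walk stays at or beyond every reachable point as the level rises. If $m_i>0$, one of the $m_i+1$ empty intervals receives no insertion in layer $i$, and a chain cannot cross that interval within the layer.

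The increments of $Q$ are independent. Each is either a copy of $X_1$ or a sum of $m_i+1\le2m_i$ independent geometric variables with success probability $1/e$. Choose $\theta>0$ small enough that the geometric moment generating function $G(\theta)$ is finite and $3c:=\theta-2\rho\psi(\theta)>0$. Then
$$\Pr[Q_\Lambda-t_y>k-2]\le e^{2\theta+\psi(\theta)}\,G(\theta)^{2m}\,e^{-3ck}.$$
There are $\binom{\Lambda+m}m$ choices of $(m_i)$. For small $\alpha$ and large $k$, we have $\binom{\Lambda+m}mG(\theta)^{2m}\le e^{ck}$. A union bound completes the proof. ∎

All bids are paid, so outside the exceptional event an attack costs more than $\alpha k\,b_y$. Simply outbidding $y$ costs little more than $b_y$.

## 8 Conclusion

For Poisson traffic with i.i.d. bids, the rate $2g/\Delta^2$ acts as a capacity for data-independent ordering. At fixed loads below it, speed overturns only an exponentially small fraction of races under the best policy, and IIT forfeits this gain. At fixed loads above it, dropping IIT improves the error by at most a constant factor.

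Our lower bounds concern the order of bids drawn from the traffic distribution, and they are not bounds on equilibrium welfare. The leading constant for general policies at $\rho\ge1$ remains open, as does the threshold for bursty traffic.
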